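# A SHORT PROOF OF THE LIMIT THEOREM FOR KERNEL ESTIMATES OF THE DISCOUNT FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linton, Mammen, Nielsen and Tanggaard (1998) state a central limit theorem and a uniform linear expansion for their local constant estimator of the discount function. This paper proves both in about a page, using one deterministic inequality for the remainder and the fundamental theorem of calculus in place of their series and discretization arguments. The remainder bounds hold in mean, not only in probability. The original proof uses a pointwise variance bound and a Lindeberg condition that are missing from the printed assumptions. They are assumed here explicitly, and examples show that the theorem is false without them. They follow from the printed assumptions when payments are positive, the kernel is compactly supported or unimodal, and the denominator of the smoother is bounded away from zero at the points considered.

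*Key words:* Coupon bonds; Discount function; Integral equation; Kernel smoothing; Maximal inequality.

## 1 Introduction

The price of a coupon bond reflects the discount function at several dates at once, so that function cannot be recovered by averaging nearby prices. McCulloch (1971) dealt with this by fitting splines. Linton, Mammen, Nielsen and Tanggaard (1998), henceforth LMNT, proposed a kernel estimator that solves a linear integral equation. Their main result, Theorem 1, says that after removal of its bias the estimator behaves like an ordinary kernel average of the pricing errors, both at a point and uniformly on an interval. A journal version appeared in 2001. All references below are to the discussion paper, which is the version I have examined.

Related integral equations were studied by Mammen, Linton and Nielsen (1999), Linton and Mammen (2005), and Mammen and Yu (2009). Hiabu, Mammen and Meyer (2022) simplify the theory for additive models through a projection argument, and Koo, La Vecchia and Linton (2021) treat panels of bond prices. These papers work with other models or assumptions. The only proof I know of LMNT's theorem is their own.

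That proof finds the bias by solving a second variational problem, and it estimates the terms of a Neumann series one at a time. For uniformity it combines a tail inequality, a grid, a bound on the largest pricing error, and a bound on the oscillation between grid points. The proof given here needs none of these steps. The bias comes from substitution. The remainder solves an integral equation of its own, which bounds it by a single weighted sum of errors. The supremum of that sum is bounded by integrating the derivative of its hyperbolic cosine.

The individual tools are old. Passing from an $L_2$ bound to a pointwise bound by one more application of the operator is standard, and LMNT do it for each term of their series. The calculus inequality is the one used by Gallagher (1967) for the large sieve. Sobolev inequalities are a known route to bounds on suprema; see Bednorz (2006). Bounding an expected maximum by exponentiating and applying Jensen's inequality is described in Boucheron, Lugosi and Massart (2013, Section 2.5).

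One qualification is unavoidable: **as printed, LMNT's theorem is false** for some degenerate designs. Theorem 1 below proves both of its conclusions under the printed assumptions together with the conditions that the original argument uses without listing them. Theorem 2 shows that these conditions are automatic for positive payments, the usual kernels, and a design that is not too thin at the points considered.

Section 2 defines the estimator and section 3 states the results. Section 4 contains the counterexamples, and section 5 concludes. The proofs are in the appendix, and the proof of Theorem 1 can be read directly after its statement.

## 2 Local Constant Smoothing

Bond $i$ pays the known amounts $b_{ir}\neq0$ at the known dates $\tau_{ir}$, $r=1,\dots,m_i$. Its observed price is

$$p_i=\sum_r b_{ir}\,d(\tau_{ir})+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Let $K$ be a bounded, continuous, symmetric probability density, and let $K_h(x)=K(x/h)/h$. Put

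$$k_{ir}(t)=K_h(t-\tau_{ir}),\qquad D(t)=\frac1n\sum_{i,r}b_{ir}^2k_{ir}(t),\qquad R_i(t)=\frac{\sum_rb_{ir}k_{ir}(t)}{D(t)},$$

$$H(s,t)=-\frac1{nD(s)}\sum_i\sum_{r\neq j}b_{ir}b_{ij}k_{ir}(s)k_{ij}(t),\qquad \mathcal H\theta(s)=\int H(s,t)\theta(t)\,dt.$$

All functions are considered on $\{D>0\}$. The symbol $\|\cdot\|$ denotes the Lebesgue $L_2$ norm on this set and also the corresponding operator norm.

LMNT's estimator $\widehat d$ minimizes

$$\frac1n\sum_i\int\Big\{p_i-\sum_rb_{ir}\theta(t_r)\Big\}^2\prod_rk_{ir}(t_r)\,dt_r=\frac1n\sum_ip_i^2-2\int D\theta\bar d+\int D\theta\,(I-\mathcal H)\theta,$$

where $\bar d=n^{-1}\sum_iR_ip_i$. The criterion is convex and $D(s)H(s,t)$ is symmetric, so $\widehat d$ is characterized by

$$(I-\mathcal H)\widehat d=\bar d. \tag{2}$$

The leading stochastic term and its normalized variance are

$$\xi(s)=\frac1n\sum_iR_i(s)\varepsilon_i,\qquad s_n(s)^2=\frac hn\sum_iR_i(s)^2\sigma_i^2,$$

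where $\sigma_i^2=\operatorname{var}\varepsilon_i$. The bias is $\beta_n=\sum_{k\ge0}\mathcal H^k\beta_n^*$, with

$$\beta_n^*(s)=\frac1{nD(s)}\sum_{i,r}b_{ir}k_{ir}(s)\Big\{b_{ir}[d(\tau_{ir})-d(s)]+\sum_{j\ne r}b_{ij}\Big[d(\tau_{ij})-\int k_{ij}d\Big]\Big\}. \tag{3}$$

The integrals in (3) are taken to exist. The object to be bounded is the remainder

$$Z=\widehat d-d-\beta_n-\xi.$$

## 3 Asymptotic Properties

### 3.1 The limit theorem

Write

$$r_i=\mathcal HR_i,\qquad v(t)=\frac1n\sum_ir_i(t)^2.$$

Throughout, $C$ denotes a constant that is independent of $n$ and may change from line to line. Inequalities are required only for large $n$. The following are LMNT's assumptions, with their labels.

**Assumptions for Theorem 1**

**(A1)** The errors in (1) are independent and centered, and $E|\varepsilon_i|^{2+\delta}\le C$ for some $\delta>0$. Payments and dates are nonrandom. They and the error distributions may vary with $n$. For some $\gamma_1,\gamma_2>0$, $n^{-1+\gamma_1}\le h\le n^{-\gamma_2}$.

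**(A2)** $\|\mathcal H\|\le C$, and $\|\mathcal H^\kappa\|\le\rho$ for some fixed integer $\kappa\ge1$ and some $\rho<1$.

**(A3)** At the point $s$,

$$\|H(s,\cdot)\|\le C, \tag{4}$$

$$\int v(t)\,dt=o(h^{-1}), \tag{5}$$

$$\max_i|r_i(s)|=o\big((n/h)^{1/2}/\log n\big), \tag{6}$$

$$\max_i|R_i(s)|=o\big((n/h)^{1/2}\big),\qquad s_n(s)^{-1}=O(1). \tag{7}$$

**(A4)** Condition (5) holds, and (4) and (6) hold uniformly on the finite interval $S$. For some $t_0>0$, $Ee^{t_0|\varepsilon_i|}\le C$. For $s\in S$,

$$\int|\partial_sH(s,t)|\,\frac1n\sum_i|R_i(t)|\,dt\le n^C. \tag{8}$$

Condition (8) is understood to include the absolute continuity of $H(\cdot,t)$ on $S$. LMNT write $R_i$ for $|R_i|$ there, which is the same thing when payments are positive.

Under (A2), summing the geometric series in blocks of length $\kappa$ gives[^1]

$$\|(I-\mathcal H)^{-1}\|\le\frac{1+\|\mathcal H\|+\dots+\|\mathcal H\|^{\kappa-1}}{1-\rho}\le C. \tag{9}$$

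[^1]: If $\{D>0\}$ is unbounded, functions such as $\bar d$ need not lie in $L_2$. This causes no difficulty. The function $\mathcal H\theta$ depends on $\theta$ only through the finitely many numbers $\int k_{ij}\theta$, and these are matched by some element of the span of the $k_{ij}$, which lies in $L_2$. So $\mathcal H\theta\in L_2$ whenever these integrals exist. For such $\theta$, the series $\sum_k\mathcal H^k\theta$ converges pointwise to the unique solution of $(I-\mathcal H)w=\theta$.

The original proof also relies on the following three conditions.

**(C1)** $v(s)=o(h^{-1})$.

**(C2)** $\sup_{s\in S}v(s)=o\big((h\log n)^{-1}\big)$.

**(C3)** The variables $\zeta_i=(h/n)^{1/2}R_i(s)\varepsilon_i/s_n(s)$ satisfy Lindeberg's condition: $\sum_iE\zeta_i^2\mathbf 1\{|\zeta_i|>\eta\}\to0$ for every $\eta>0$.

The first two appear to have been intended. Condition (5) is LMNT's (23). It does not involve $s$, yet their (A4) takes its supremum over $s\in S$. They use it in the sense of (C1) to obtain their (55). In the last step of the tail bound preceding their (52), they use it in the sense of (C2) with $\log^2n$ in place of $\log n$. That stronger rate is the one they print in condition (B4) for the local linear estimator. Condition (C3) is what their final appeal to the central limit theorem requires.

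**THEOREM 1 [NORMALITY AND UNIFORM EXPANSION].** *Assume (A1) and (A2).*

*(i) If (A3) and (C1) hold at $s$, then $EZ(s)^2=o((nh)^{-1})$, and*

$$\sqrt{nh}\;\frac{\widehat d(s)-d(s)-\beta_n(s)}{s_n(s)}\Longrightarrow N(0,1) \tag{10}$$

*if and only if (C3) holds. A sufficient condition for (C3) is $(h/n)\sum_iR_i(s)^2=O(s_n(s)^2)$, which is met whenever the $\sigma_i$ are bounded away from zero.*

*(ii) If (A4) and (C2) hold on $S$, then*

$$E\sup_{s\in S}\big|\widehat d(s)-d(s)-\beta_n(s)-\xi(s)\big|=o\big((nh)^{-1/2}\big). \tag{11}$$

Statement (10) is LMNT's (30). Statement (11) implies their (31), which asserts the same rate in probability. The proof covers every $\kappa$, whereas the original is written out for $\kappa=1$.

### 3.2 Nondegenerate designs

For ordinary bond data the three additional conditions need no separate check. The reason is the least squares origin of the estimator, which makes $I-\mathcal H$ dominate the covariance of $\xi$, much as in ridge regression.

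**THEOREM 2 [SUFFICIENCY OF THE PRINTED ASSUMPTIONS].** *Suppose that all payments are positive and that $K$ is compactly supported or unimodal. Assume (A1) and (A2). Then at any point where (4) holds,*

$$v(s)\le\frac{C}{\sqrt h\,D(s)},\qquad \frac hn\sum_iR_i(s)^2\le\frac C{D(s)}, \tag{12}$$

*where $C$ depends only on $K$ and on the constants in (A2) and (4). Consequently, (A3) implies (10) if $D(s)$ is bounded away from zero, and (A4) implies (11) if $\inf_SD$ is bounded away from zero.*

LMNT invoke a positive limit for $D(s)$ in the informal discussion of their conditions, but do not make it a hypothesis.

## 4 Counterexamples

This section shows that none of (C1)–(C3) can be omitted. It is not used in the proofs. In both examples $d\equiv1$, so that $\beta_n=0$. The kernel is $K(x)=\cos^2(\pi x/2)\mathbf 1\{|x|\le1\}$, which is continuously differentiable and whose integer translates sum to one.

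### 4.1 The Lindeberg condition

Let $h=n^{-1/5}$, and let every bond make the single payment $B=h^{1/2}n^{-1/6}$ at date $s$. Let $\varepsilon_i$ take each of the values $\pm n^{1/3}$ with probability $1/(2n)$, and be zero otherwise.

Then $E|\varepsilon_i|^3=1$, $H=0$, $R_i=1/B$ and $s_n(s)=1$. Thus (A1)–(A3) and (C1) hold. But the left side of (10) is zero with probability at least $(1-1/n)^n\to e^{-1}$, so (10) fails.

### 4.2 The variance conditions

Let $N$ run through the even integers, and put $M=N^4$, $h=1/M$ and $n=2M^2$. Given $\lambda=\lambda_n\in[(\log n)^{-1/2},1]$, define $A,B>0$ by

$$B=\sqrt h/\lambda,\qquad A^2+B^2=\sqrt h/\lambda^2.$$

At each date $x_l=lh$, $1\le l\le M$, there are $M$ bonds paying $A$ and $M$ bonds paying $B$. For $l\in\Lambda=\{M/2,\dots,M/2+N-1\}$, the $M$ bonds paying $B$ at $x_l$ also pay $B$ at $y_l=2+2lh$. These bonds have standard normal errors, with average $\bar\varepsilon_l$. All other errors are zero. Take $s=1/2$ and $S=[1/4,3/4]$.

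The set $\{D>0\}$ is the disjoint union of $J_0=(0,1+h)$ and the intervals $J_l=(y_l-h,y_l+h)$, $l\in\Lambda$. Put $\omega_l(t)=K_h(t-x_l)/\sum_jK_h(t-x_j)$ on $J_0$, and $\omega_l=0$ elsewhere. Then

$$H(t,t')=-\sum_{l\in\Lambda}\big\{\sqrt h\,\omega_l(t)K_h(t'-y_l)+\mathbf 1_{J_l}(t)K_h(t'-x_l)\big\}.$$

The assumptions are checked as follows.

- The squared norm of an integral operator is at most the product of its largest absolute row and column integrals. So the two off-diagonal blocks of $\mathcal H$ have norms at most $\sqrt{2h}$ and $\sqrt2$. Hence $\|\mathcal H\|\le\sqrt2$ and $\|\mathcal H^2\|\le2\sqrt h$. Also $\|H(t,\cdot)\|\le1$ for $t\in S$.
- On $J_0$, a bond paying $b$ at $x_l$ has $R_i=2Mb\,\omega_l/(A^2+B^2)\le2h^{-5/4}$. A bond paying at $y_l$ has $R_i=2M/B$ on $J_l$.
- On $J_0$, $r_i=-2M\lambda\omega_l$ for the bonds paying at $y_l$, and $r_i=0$ for all others. Thus $v=2\lambda^2h^{-1}\sum_{l\in\Lambda}\omega_l^2$ there.
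- On each $J_l$, $l\in\Lambda$, at most $6M$ of the $r_i$ are nonzero, and $|r_i|\le2h^{-5/4}$. Thus $v\le12h^{-3/2}$ there. Altogether $\int v=O(Nh^{-1/2})=O(h^{-3/4})$.

Since $(n/h)^{1/2}=\sqrt2h^{-3/2}$, these bounds give (A2), (4)–(6) and the first half of (7). Condition (8) holds because both factors in its integrand are bounded by powers of $n$ and $\{D>0\}$ is bounded. So (A1), (A2) and (A4) hold.

Now $\xi=\lambda\sum_{l\in\Lambda}\omega_l\bar\varepsilon_l$ on $J_0$, and $\xi=\bar\varepsilon_l/B$ on $J_l$. Substitution shows that the solution of $(I-\mathcal H)(\widehat d-d)=\xi$ equals $0$ on $J_0$ and $\bar\varepsilon_l/B$ on $J_l$. Hence $Z=-\xi$ on $S$. The variables $\sqrt{nh}\,\xi(x_l)$, $l\in\Lambda$, are independent $N(0,2\lambda^2)$.

If $\lambda=1$, then $s_n(s)^2=2$, and all of (A1)–(A4) and (C3) hold. Yet the left side of (10) is identically zero, and $\sqrt{nh}\,Z(s)$ is $N(0,2)$. Both conclusions of the printed theorem fail.

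If $\lambda^2=1/\log n$, then $\sup_Sv=2/(h\log n)$. The largest of $N$ independent standard normal variables is asymptotic to $\sqrt{2\log N}$ in probability, and $\log N\sim\frac18\log n$. So $\sqrt{nh}\sup_S|Z|$ does not tend to zero in probability. The rate in (C2) therefore cannot be relaxed to $o(h^{-1})$, or even to $O((h\log n)^{-1})$.

## 5 Extensions and Conclusions

In the proof of Theorem 1, (A2) serves only to make $\mathcal H$ a bounded operator satisfying $\|(I-\mathcal H)^{-1}\|\le C$. If $\beta_n$ is defined as $(I-\mathcal H)^{-1}\beta_n^*$, the theorem holds under this weaker requirement, whether or not the Neumann series converges.

The second example shows that a maximal inequality with a logarithmic factor is intrinsic to (11) at this level of generality. It also shows that the first bound in (12) has the right order, since there $D=\sqrt h/(2\lambda^2)$ on $S$.

## 6 Appendix: Proofs of Theorems

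**PROOF OF THEOREM 1.**

*Step 1: the remainder.* Inserting (1) into $\bar d$ and comparing with (3) gives $\bar d-(I-\mathcal H)d=\beta_n^*+\xi$. By (2), $\widehat d-d-\beta_n=(I-\mathcal H)^{-1}\xi$. Therefore

$$Z=Y+\mathcal HZ,\qquad\text{where } Y=\mathcal H\xi=\frac1n\sum_ir_i\varepsilon_i.$$

By (9), $\|Z\|\le C\|Y\|$. The Cauchy–Schwarz inequality and (4) then give

$$|Z(s)|\le|Y(s)|+C\|Y\|. \tag{13}$$

Independence gives $EY(t)^2\le Cv(t)/n$ for every $t$. So by (5),

$$E\|Y\|^2=o((nh)^{-1}). \tag{14}$$

*Step 2: part (i).* By (13), (14) and (C1), $EZ(s)^2=o((nh)^{-1})$. In view of (7), the left side of (10) equals $\sum_i\zeta_i+o_P(1)$.

The $\zeta_i$ are independent and centered, and their variances sum to one. By (7), the largest variance tends to zero. For such an array, convergence of the sum to $N(0,1)$ is equivalent to Lindeberg's condition (the Lindeberg–Feller theorem; Kallenberg, 2002, Theorem 5.12).

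Write $\zeta_i=w_i\varepsilon_i$. The stated sufficient condition says that $\sum_iw_i^2=O(1)$. In that case (A1) and (7) give

$$\sum_iE|\zeta_i|^{2+\delta}\le C\max_i|w_i|^\delta\sum_iw_i^2\to0,$$

which implies (C3).

*Step 3: part (ii).* Put $X=\sqrt{nh}\,Y=\sum_ia_i\varepsilon_i$, where $a_i=(h/n)^{1/2}r_i$. By (13), (14) and the uniformity of (4), it suffices to show that $E\sup_S|X|\to0$. If $S$ is a single point, this follows from $EX(s)^2\le Chv(s)$. So let its length $|S|$ be positive.

Fix $\mu>0$, and set $u=\mu\log n$ and $f=\cosh(uX)$. Since $|f'|\le u|X'|f$, the fundamental theorem of calculus gives

$$\sup_Sf\le\frac1{|S|}\int_Sf+\int_S|f'|\le\int_S\Big(\frac1{|S|}+u|X'|\Big)f. \tag{15}$$

We bound the second moments of $X'$ and $f$, uniformly in $s\in S$. By (8), there is a constant $C_1>0$, independent of $\mu$, with

$$\{EX'(s)^2\}^{1/2}\le C\sum_i|a_i'(s)|\le n^{C_1}.$$

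Next, the inequality $e^y\le1+y+y^2e^{|y|}$ and (A4) give $Ee^{x\varepsilon_i}\le e^{Cx^2}$ for $|x|\le t_0/2$. By (6), this applies to $x=\pm2ua_i(s)$ once $n$ is large. Since $\sum_ia_i^2=hv$, condition (C2) yields

$$Ef(s)^2\le E\cosh(2uX(s))\le\exp\{Cu^2hv(s)\}=n^{o(1)}.$$

Take expectations in (15). Jensen's inequality on the left and the Cauchy–Schwarz inequality on the right give

$$\tfrac12\exp\Big(uE\sup_S|X|\Big)\le E\sup_Sf\le\big(1+|S|\,u\,n^{C_1}\big)\,n^{o(1)}.$$

Taking logarithms, $\limsup_nE\sup_S|X|\le C_1/\mu$. As $\mu$ is arbitrary, (11) follows. ■

**PROOF OF THEOREM 2.** Put $g_i=\sum_rb_{ir}k_{ir}=DR_i$ and $\psi=H(\cdot,s)$. We first bound $\psi$. There are constants $q$ and $C$ such that

$$K(x)\le C\int_{-q}^qK(x+z)\,dz\qquad\text{for all }x.$$

If $K$ is supported in $[-q/2,q/2]$, the integral equals one whenever $K(x)>0$. If $K$ is unimodal, take $q=1$. The integral is then at least $K(x)$ for $|x|\ge1$, and at least $\int_0^1K>0$ for $|x|<1$.

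With $\phi=h^{-1}\mathbf 1_{[s-qh,s+qh]}$, it follows that $k_{ij}(s)\le C\int k_{ij}\phi$. Because payments are positive, $-H(t,\cdot)$ is a nonnegative combination of the $k_{ij}$. Hence $|\psi(t)|\le C|\mathcal H\phi(t)|$ for every $t$. Since $\|\phi\|\le Ch^{-1/2}$, (A2) and (4) give

$$\|\psi\|\le Ch^{-1/2},\qquad|H(s,s)|\le Ch^{-1/2}. \tag{16}$$

The symmetry $D(t)\psi(t)=D(s)H(s,t)$ shows that $D(s)r_i(s)=\int g_i\psi$. Expand the square and use $(\int k_{ir}\psi)^2\le\int k_{ir}\psi^2$ on the diagonal terms:

$$D(s)^2v(s)=\frac1n\sum_i\Big(\int g_i\psi\Big)^2\le\int D\psi\,(I-\mathcal H)\psi=D(s)\int H(s,t)\,(I-\mathcal H)\psi(t)\,dt\le CD(s)\|\psi\|.$$

With (16), this is the first bound in (12). The second follows from (16) and

$$\frac1n\sum_ig_i(s)^2=\frac1n\sum_{i,r}b_{ir}^2k_{ir}(s)^2-D(s)H(s,s)\le D(s)\Big(\frac{\sup K}h+|H(s,s)|\Big).$$

Finally, suppose that $D$ is bounded away from zero at $s$, or on $S$. Then $v=O(h^{-1/2})$ there. This gives (C1), or (C2), because $h\le n^{-\gamma_2}$. In the pointwise case, (12) and (7) also give $(h/n)\sum_iR_i(s)^2=O(1)=O(s_n(s)^2)$. Theorem 1 now applies. ■

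## REFERENCES

Bednorz, W. (2006). A theorem on majorizing measures. Annals of Probability 34, 1771–1781.

Boucheron, S., Lugosi, G. and Massart, P. (2013). Concentration Inequalities. Oxford University Press.

Gallagher, P. X. (1967). The large sieve. Mathematika 14, 14–20.

Hiabu, M., Mammen, E. and Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

Kallenberg, O. (2002). Foundations of Modern Probability, 2nd ed. Springer, New York.

Koo, B., La Vecchia, D. and Linton, O. (2021). Estimation of a nonparametric model for bond prices from cross-section and time series information. Journal of Econometrics 220, 562–588.

Linton, O. and Mammen, E. (2005). Estimating semiparametric ARCH(∞) models by kernel smoothing methods. Econometrica 73, 771–836.

Linton, O., Mammen, E., Nielsen, J. and Tanggaard, C. (1998). Estimating yield curves by kernel smoothing methods. Cowles Foundation Discussion Paper 1205.

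Linton, O., Mammen, E., Nielsen, J. P. and Tanggaard, C. (2001). Yield curve estimation by kernel smoothing methods. Journal of Econometrics 105, 185–223.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. Annals of Statistics 27, 1443–1490.

Mammen, E. and Yu, K. (2009). Nonparametric estimation of noisy integral equations of the second kind. Journal of the Korean Statistical Society 38, 99–110.

McCulloch, J. H. (1971). Measuring the term structure of interest rates. Journal of Business 44, 19–31.
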